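# Nonexistence of Convergent Borel Methods for a General System of Variational Inequalities on a Convex Set in $L^p[0,1]$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

We ask whether a general system of variational inequalities can be solved iteratively when its constraint set is not assumed to be a sunny nonexpansive retract. In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, we construct a bounded closed convex set and two constant mappings for which the system is solvable for all parameters $\lambda,\mu>0$. Nevertheless, every method whose iterates are Borel functions of $(\lambda,\mu)$, even a randomized one, fails to converge weakly to a solution for a dense set of parameters. The construction also realizes every analytic set of parameters as the set for which such a system is solvable. In $\ell^p$, $2\le p<\infty$, by contrast, a randomized penalty method converges strongly, almost surely, for every solvable system with inverse-strongly accretive mappings and parameters in the usual range.

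## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real smooth Banach space $E$ with normalized duality mapping $j$, and let $A,B:C\to E$. The variational inequality for $A$ asks for $x\in C$ with

$$\langle Ax,j(z-x)\rangle\ge0,\quad\forall z\in C.\tag{1.1}$$

In Hilbert spaces this problem goes back to Stampacchia [1]. Aoyama et al. [2] studied it in Banach spaces. Ceng et al. [3] introduced a version with two mappings, which Yao et al. [4] and Qin et al. [5] carried over to Banach spaces: given $\tau=(\lambda,\mu)\in\Pi=(0,\infty)^2$, find $(x,y)\in C\times C$ such that

$$\begin{aligned}\langle\lambda Ay+x-y,\,j(z-x)\rangle&\ge0,\quad\forall z\in C,\\ \langle\mu Bx+y-x,\,j(z-y)\rangle&\ge0,\quad\forall z\in C.\end{aligned}\tag{1.2}$$

We write $F_\tau$ for the set of first components of solutions, and $\Sigma=\{\tau\in\Pi:F_\tau\neq\emptyset\}$.

Wang and Yang [6] considered the iteration

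$$\begin{aligned}y_n&=Q_C(x_n-\mu Bx_n),\\ x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_n[\delta_nSx_n+(1-\delta_n)Q_C(y_n-\lambda Ay_n)],\end{aligned}\tag{1.3}$$

where $S$ is nonexpansive and $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$. They assume that $E$ is uniformly convex and 2-uniformly smooth, that $A,B$ are inverse-strongly accretive, and that $\lambda,\mu$ are small. With $S=I$ and suitable coefficients, their theorem says that (1.3) converges strongly to a solution whenever one exists. They single out $L^p$, $p\ge2$, as an application.

The retraction $Q_C$ does not occur in (1.2), and its existence is a severe restriction. In a smooth non-Hilbert space of dimension at least three, even the unit ball is not a nonexpansive retract [7]. This raises the following question.

*If $Q_C$ is not assumed to exist, is there some other method that converges to a solution of (1.2) whenever there is one?*

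To allow as many methods as possible, we fix $C,A,B$ and call a *Borel method* any sequence of jointly measurable maps

$$(x_n,y_n):\Pi\times\Omega\to E\times E,\tag{1.4}$$

where $(\Omega,\mathbb P)$ is a probability space and $\Pi$ and $E$ carry their Borel $\sigma$-algebras. The method is deterministic if $\Omega$ is a point. It may depend on $C,A,B$ in any way. Schemes built from evaluations of continuous mappings, metric projections onto $C$, backtracking, averaging, and random sampling are Borel methods. So is (1.3), when $Q_C$ exists.

In the present paper we show that the answer is negative in $L^p[0,1]$ for every $p\in(1,\infty)\setminus\{2\}$, even if $C$ is bounded, $A$ and $B$ are constant, and $\Sigma=\Pi$ (Theorem 3.1). We then determine the possible sets $\Sigma$ in these spaces (Corollary 3.3) and treat (1.1) (Corollary 3.4). Finally, among the separable spaces $L^p(\nu)$ with $2\le p<\infty$, the answer for randomized Borel methods is positive exactly when $p=2$ or $\nu$ is purely atomic (Corollary 3.6).

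The closest negative results known to us concern situations where a convergent iteration does exist. Neumann [8] studied the noncomputability of fixed points of nonexpansive mappings and of rates of convergence. Baillon et al. [9, Example 2.4] showed that the existence of under-relaxed projection cycles for unbounded sets can depend on the relaxation parameter. Cominetti et al. [10] made such cycles oscillate as the parameter tends to zero.

We borrow from [10] the device of lifting points of a circle and taking the convex hull. The use of inseparable coanalytic sets to exclude Borel selections is due to Novikov [11]. Non-Borel sets of norm-attaining functionals were found by Kaufman [12] in nonreflexive spaces, whereas our sets $C$ are weakly compact. Behind our example lies the failure of weak continuity of the duality mapping of $L^p[0,1]$, observed by Opial [13]. The new ingredient is Lemma 2.5, in which a system with constant mappings forces one component of each solution onto a Hilbert sphere.

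## 2. Preliminaries

For $q\ge2$, put $j_q(x)=\|x\|^{q-2}j(x)$. A mapping $A:C\to E$ is *$\alpha$-inverse-strongly accretive*, where $\alpha>0$, if

$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{2.1}$$

Such a mapping is Lipschitz, and constant mappings satisfy (2.1) for every $\alpha$. The space $E$ is *2-uniformly smooth* if its modulus of smoothness is $O(t^2)$. In that case $j$ is uniformly continuous on bounded sets.

Let $\mathcal N=\mathbb N^{\mathbb N}$. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N$, and *coanalytic* if its complement is analytic. Both classes contain the Borel sets and are closed under countable unions and intersections. Projections of closed sets are analytic, and $\Pi$ has analytic subsets that are not Borel [14]. A set *separates* $P$ from $P'$ if it contains $P$ and misses $P'$.

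**Lemma 2.1** (see [11] and [14, Section 35]). *The Cantor space contains two disjoint coanalytic sets that no Borel set separates.*

**Lemma 2.2** (see [15]). *Let $E$ be uniformly convex and 2-uniformly smooth with best smooth constant $K$. Then*

$$\|x+y\|^2\le\|x\|^2+2\langle y,jx\rangle+2K^2\|y\|^2,\quad\forall x,y\in E.\tag{2.2}$$

*If $\{x_n\},\{y_n\}$ are bounded and $\limsup_n\langle x_n-y_n,jx_n-jy_n\rangle\le0$, then $x_n-y_n\to0$.*

By (2.1) and (2.2),

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-2\lambda(\alpha-K^2\lambda)\|Ax-Ay\|^2.\tag{2.3}$$

**Lemma 2.3** (see [16]). *Let $E$ be uniformly convex and $T:C\to E$ nonexpansive. If $x_n\in C$, $x_n\rightharpoonup x$, and $x_n-Tx_n\to v$, then $x-Tx=v$.*

We now set up the construction. Fix $1<p<\infty$ with $p\ne2$. We work in $L^p[0,2]$, which is isometric to $L^p[0,1]$. There

$$jh=\|h\|^{2-p}\phi(h)\quad(h\neq0),\qquad\phi(s)=|s|^{p-1}\operatorname{sgn}s.\tag{2.4}$$

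Take independent standard Gaussian variables $e_1,e_2,g$, and $w_{\mathbf s}$ on $[0,1]$, where $\mathbf s$ runs over the finite sequences of positive integers, including the empty one. Extend them by zero to $[0,2]$. Let $H$ be their closed span in $L^2$, with inner product $(\cdot|\cdot)$ and norm $|\cdot|$.

The elements of $H$ are centered and jointly Gaussian on $[0,1]$. Hence the $L^p$ norm is a constant multiple of $|\cdot|$ on $H$, and $H$ is closed in $L^p[0,2]$. We have the orthogonal decomposition

$$H=\mathbb R^2\oplus W\oplus\mathbb Rg,\qquad\mathbb R^2=\operatorname{span}\{e_1,e_2\},\quad W=\overline{\operatorname{span}}\{w_{\mathbf s}\}.$$

Let $\mathbf 1$ be the constant function on $[0,2]$, and put

$$m(r)=\int_0^1\phi(1+rg),\qquad a=\operatorname{sgn}(p-2)\big(\chi_{[0,1]}-m(1)\chi_{(1,2]}\big).\tag{2.5}$$

All our data will lie in the closed subspace $E_p=H+\mathbb R\mathbf 1+\mathbb Ra$. The duality mapping of a subspace of a smooth space is obtained by restriction. Thus (1.2) has the same solutions in every smooth space containing $E_p$ isometrically.

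**Lemma 2.4.** *Let $h=t\mathbf 1+v$, where $t\in\mathbb R$ and $v\in H$. Then*

(i) *$\langle v',jh\rangle$ has the sign of $(v'|v)$, for every $v'\in H$;*

(ii) *$\langle\mathbf 1,jh\rangle$ has the sign of $t$;*

(iii) *$\langle a,jh\rangle$ has the sign of $t(|v|-|t|)$.*

*Here signs take the values $-1,0,1$.*

*Proof.* By (2.4) we may replace $jh$ by $\phi(h)$. If $v=0$, then (i) holds because $v'$ has mean zero. Otherwise write $v'=cv+v''$ with $c=(v'|v)/|v|^2$. The variable $v''$ has mean zero and is orthogonal to $v$, hence independent of it. Therefore

$$\int_0^2v'\phi(h)=c\int_0^1v\,\big(\phi(t+v)-\phi(t)\big).$$

The last integral is positive, since $\phi$ is strictly increasing. This proves (i).

By the symmetry of $g$,

$$m(r)=\frac12\int_0^1\psi\big(r|g(\theta)|\big)\,d\theta,\qquad\psi(s)=\phi(s+1)-\phi(s-1)>0.$$

For $s>0$, $s\ne1$, the derivative $\psi'(s)=(p-1)\big((s+1)^{p-2}-|s-1|^{p-2}\big)$ has the sign of $p-2$. So $m>0$, and $\operatorname{sgn}(p-2)\,m$ is strictly increasing on $[0,\infty)$.

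If $t=0$, the pairings in (ii) and (iii) vanish by the symmetry of $v$. If $t\neq0$, put $r=|v|/|t|$. Since $\phi$ is multiplicative,

$$\int_0^2\phi(h)=\phi(t)\big(m(r)+1\big),\qquad\int_0^2a\,\phi(h)=\operatorname{sgn}(p-2)\,\phi(t)\big(m(r)-m(1)\big).$$

These formulas give (ii) and (iii). $\square$

Let $\Delta$ and $\mathbb T$ be the closed unit disc and the unit circle of $\mathbb R^2$, and let $\mathbb S$ be the unit sphere of $W$, all for the norm $|\cdot|$. For a closed, possibly empty, set $\Gamma\subset\mathbb T+\mathbb S$, put $D=\overline{\operatorname{conv}}(\Delta\cup\Gamma)$ and

$$C_\Gamma=\{(1-t)d+t(\mathbf 1+\zeta)+sg:\ d\in D,\ \zeta\in\Delta,\ 0\le t\le1,\ |s|\le2\}.\tag{2.6}$$

This set is convex and weakly compact, and $C_\Gamma\cap H=D+[-2,2]g$. Each of its points can be written uniquely as $t\mathbf 1+\zeta+w+sg$ with $\zeta\in\mathbb R^2$ and $w\in W$, and then

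$$0\le t\le1,\qquad|\zeta|\le1,\qquad|w|\le1-t,\qquad|s|\le2.\tag{2.7}$$

The point remains in $C_\Gamma$ if its coordinate $s$ is changed within $[-2,2]$. Since $\Delta\subset D$, it also remains in $C_\Gamma$ if the term $t\mathbf 1$ is deleted.

**Lemma 2.5.** *Let $\xi,\eta\in\mathbb T$, $\lambda,\sigma>0$, and $\sigma'\ge0$. A pair $(x,y)\in C_\Gamma\times C_\Gamma$ satisfies*

$$\begin{aligned}\langle\lambda a-\sigma\xi+(x-\xi)-(y-\eta),\,j(z-x)\rangle&\ge0,\quad\forall z\in C_\Gamma,\\ \langle-\sigma'\eta+(y-\eta)-(x-\xi),\,j(z-y)\rangle&\ge0,\quad\forall z\in C_\Gamma,\end{aligned}\tag{2.8}$$

*if and only if there are $w\in\mathbb S$ and $s\in[-2,2]$ with*

$$x=\xi+w+sg,\qquad y=\eta+w+sg,\qquad\xi+w\in\Gamma,\qquad\eta+w\in\Gamma.\tag{2.9}$$

*Proof.* Denote the left entries of the two pairings by $U$ and $V$.

Suppose that (2.9) holds, so that $U=\lambda a-\sigma\xi$ and $V=-\sigma'\eta$. Let $z=t\mathbf 1+v\in C_\Gamma$ with $v\in H$. Comparing $W$-components and using (2.7), we get $|v-x|\ge1-(1-t)=t$. Also $(\xi|v-x)\le0$ and $(\eta|v-y)\le0$. Lemma 2.4 now yields (2.8).

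Conversely, suppose that (2.8) holds. Write $x=t\mathbf 1+X$ and $y=t'\mathbf 1+Y$ with $X,Y\in H$, and put $r=(X-\xi)-(Y-\eta)$. Then

$$U=\lambda a+(t-t')\mathbf 1+(r-\sigma\xi),\qquad V=(t'-t)\mathbf 1-(r+\sigma'\eta).$$

We make several choices of $z$ and apply Lemma 2.4 to each term.

*Step 1. We show that $(r|g)=0$.* Let $s=(X|g)$ and $s'=(Y|g)$, so that $(r|g)=s-s'$. For $z=x+(s'-s)g$, the first pairing has the sign of $-(s-s')^2$. Thus $s=s'$.

*Step 2. We show that $t=t'=0$.* If $t'>t$, the choice $z=Y$ makes the second pairing equal to $(t'-t)\langle\mathbf 1,j(-t'\mathbf 1)\rangle<0$. Hence $t'\le t$.

Suppose that $t>0$. Take $z=X\pm2g$, with the sign chosen so that $|s\pm2|\le2$. For $h=z-x=-t\mathbf 1\pm2g$ we have

$$\langle a,jh\rangle<0,\qquad\langle\mathbf 1,jh\rangle<0,\qquad\langle r-\sigma\xi,jh\rangle=0,$$

where the last equality uses Step 1. So $\langle U,jh\rangle<0$, a contradiction.

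*Step 3. We identify the planar components.* Now $x,y\in H$. Taking $z=\xi$ in the first inequality and $z=\eta$ in the second gives

$$(r-\sigma\xi\,|\,\xi-x)\ge0,\qquad(-r-\sigma'\eta\,|\,\eta-y)\ge0.$$

Their sum is

$$|r|^2+\sigma\big(1-(\xi|x)\big)+\sigma'\big(1-(\eta|y)\big)\le0.$$

All three terms are nonnegative by (2.7). Hence $r=0$ and the planar component of $x$ is $\xi$. That is, $x=\xi+w+sg$ and $y=\eta+w+sg$ for some $w\in W$ with $|w|\le1$.

*Step 4. We show that $|w|=1$.* Take $z=\mathbf 1+\xi+sg$, so that $z-x=\mathbf 1-w$. Since $(\xi|w)=0$, the first pairing equals $\lambda\langle a,j(\mathbf 1-w)\rangle$. This has the sign of $|w|-1$.

*Step 5. We show that $\xi+w,\eta+w\in\Gamma$.* The functional $(\cdot|\xi+w)$ takes the value $2$ at $\xi+w\in D$ and is at most $1$ on $\Delta$. So $\Gamma\neq\emptyset$, and the supremum of this functional on $\Gamma$ is at least $2$. For $\gamma\in\Gamma$,

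$$|\gamma-(\xi+w)|^2=4-2(\gamma|\xi+w).$$

As $\Gamma$ is closed, $\xi+w\in\Gamma$. The same argument applies to $\eta+w$. $\square$

The next lemma encodes the two parameters by a chord of the circle.

**Lemma 2.6.** *There are continuous maps $\xi,\eta:\Pi\to\mathbb T$ such that, for each $\tau=(\lambda,\mu)$ and some $\sigma,\sigma'>0$ depending on $\tau$,*

$$(1+\sigma)\xi(\tau)=\eta(\tau)+\lambda e_1,\qquad(1+\sigma')\eta(\tau)=\xi(\tau)+\mu e_2.\tag{2.10}$$

*Moreover, $\xi(\tau)\ne\eta(\tau)$, and the unordered pair $\{\xi(\tau),\eta(\tau)\}$ determines $\tau$.*

*Proof.* Let $\mathbb T_+$ be the part of $\mathbb T$ in the closed first quadrant, and put $Nv=v/|v|$. We have

$$|v-v'|^2=(|v|-|v'|)^2+|v||v'|\,|Nv-Nv'|^2.$$

For $\zeta\in\mathbb T_+$ we also have $|\zeta+\lambda e_1|^2\ge1+\lambda^2$ and $|\zeta+\mu e_2|^2\ge1+\mu^2$. Hence $\zeta\mapsto N\big(N(\zeta+\mu e_2)+\lambda e_1\big)$ is a contraction of $\mathbb T_+$, with constant $[(1+\lambda^2)(1+\mu^2)]^{-1/2}$. Its fixed point $\xi$ depends continuously on $\tau$. With $\eta=N(\xi+\mu e_2)$, we obtain (2.10) with $\sigma,\sigma'>0$.

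By (2.10), $\xi_1>0$ and $\eta_2>0$. Consequently $0<\xi_2=\eta_2/(1+\sigma)<\eta_2$ and $\eta_1=\xi_1/(1+\sigma')>0$. Thus the second coordinate distinguishes $\xi$ from $\eta$, and

$$\lambda=\frac{\xi_1\eta_2}{\xi_2}-\eta_1,\qquad\mu=\frac{\xi_1\eta_2}{\eta_1}-\xi_2.\qquad\square$$

Our constant mappings are

$$A\equiv a-e_1,\qquad B\equiv-e_2.\tag{2.11}$$

**Lemma 2.7.** *Let $M\subset\mathbb S$ be closed and $f:M\to\Pi$ continuous. There is a nonempty bounded closed convex set $C\subset E_p$ such that, for the mappings (2.11) and every $\tau\in\Pi$,*

$$F_\tau=\{\xi(\tau)+w+sg:\ w\in M,\ f(w)=\tau,\ |s|\le2\}.\tag{2.12}$$

*Proof.* The set

$$\Gamma=\{\xi(f(w))+w:w\in M\}\cup\{\eta(f(w))+w:w\in M\}$$

is the union of two graphs of continuous maps on $M$, so it is closed. Take $C=C_\Gamma$. By (2.10) and (2.11), system (1.2) is exactly (2.8) with $\xi=\xi(\tau)$ and $\eta=\eta(\tau)$.

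The two distinct points $\xi(\tau)+w$ and $\eta(\tau)+w$ lie in $\Gamma$ if and only if $w\in M$ and

$$\{\xi(\tau),\eta(\tau)\}=\{\xi(f(w)),\eta(f(w))\}.$$

By Lemma 2.6 this equality means $f(w)=\tau$. Lemma 2.5 gives (2.12). $\square$

*Remark 2.8.* For $\mathbf n\in\mathcal N$, let $\mathbf n|k$ be its initial segment of length $k$, and put

$$\iota_\pm(\mathbf n)=\pm2^{-1/2}w_\emptyset+\sum_{k\ge1}2^{-(k+1)/2}w_{\mathbf n|k}\in\mathbb S.$$

If $\mathbf n$ and $\mathbf n'$ first differ at place $k$, then $|\iota_\pm(\mathbf n)-\iota_\pm(\mathbf n')|^2=2^{1-k}$. Thus $\iota_\pm$ are isometries for a complete metric inducing the topology of $\mathcal N$. The sets $M_\pm=\iota_\pm(\mathcal N)$ are therefore disjoint closed copies of $\mathcal N$ in $\mathbb S$.

The last lemma is needed only for the positive result. From now on we write

$$U(x,y)=\lambda Ay+x-y,\qquad V(x,y)=\mu Bx+y-x.$$

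**Lemma 2.9.** *Let $E$ be as in Lemma 2.2. Let $A,B$ be $\alpha$- and $\beta$-inverse-strongly accretive, let $0<\lambda<\alpha/K^2$ and $0<\mu<\beta/K^2$, and let $(x^*,y^*)$ solve (1.2). Suppose that $\{(x_n,y_n)\}\subset C\times C$ is bounded and that, for every $z\in C$,*

$$\liminf_n\langle U(x_n,y_n),j(z-x_n)\rangle\ge0,\qquad\liminf_n\langle V(x_n,y_n),j(z-y_n)\rangle\ge0.\tag{2.13}$$

*Then $Ay_n\to Ay^*$, $Bx_n\to Bx^*$, and $x_n-y_n\to x^*-y^*$. In particular, $x-y$ is the same for all solutions $(x,y)$.*

*Proof.* Put $X_n=x_n-x^*$, $Y_n=y_n-y^*$, $A_n=Ay_n-Ay^*$, and $B_n=Bx_n-Bx^*$. Use (2.13) with $z=x^*$ and $z=y^*$, respectively, and (1.2) for $(x^*,y^*)$ with $z=x_n$ and $z=y_n$. For some $\varepsilon_n\to0$ we obtain

$$\langle X_n-Y_n+\lambda A_n,jX_n\rangle\le\varepsilon_n,\qquad\langle Y_n-X_n+\mu B_n,jY_n\rangle\le\varepsilon_n.\tag{2.14}$$

Since $2\langle v,jh\rangle\le\|v\|^2+\|h\|^2$, these inequalities and (2.3) give

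$$\begin{aligned}\|X_n\|^2&\le\|Y_n-\lambda A_n\|^2+2\varepsilon_n\le\|Y_n\|^2-2\lambda(\alpha-K^2\lambda)\|A_n\|^2+2\varepsilon_n,\\ \|Y_n\|^2&\le\|X_n-\mu B_n\|^2+2\varepsilon_n\le\|X_n\|^2-2\mu(\beta-K^2\mu)\|B_n\|^2+2\varepsilon_n.\end{aligned}$$

Adding them shows that $A_n\to0$ and $B_n\to0$. The sum of the inequalities (2.14) then gives $\limsup_n\langle X_n-Y_n,jX_n-jY_n\rangle\le0$, so $X_n-Y_n\to0$ by Lemma 2.2. The last assertion follows by taking a constant sequence. $\square$

## 3. Main Result

We can now answer the question of the introduction.

**Theorem 3.1.** *Let $1<p<\infty$, $p\ne2$. Let $E$ be $L^p[0,1]$ or, more generally, a separable reflexive smooth Banach space containing $E_p$ isometrically. There are a bounded closed convex set $C\subset E$, constant mappings $A,B$, and a number $c>0$ such that (1.2) is solvable for every $\tau\in\Pi$, and every Borel method has the following two properties.*

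(a) *For a dense set of $\tau\in\Pi$, the probability that $\{x_n\}$ converges weakly to a point of $F_\tau$ is zero.*

(b) *For a dense set of $\tau\in\Pi$, with probability at least $1/2$,*

$$\limsup_{n\to\infty}\operatorname{dist}\big(x_n,\overline{\operatorname{conv}}\,F_\tau\big)\ge c.\tag{3.1}$$

*Proof.* The argument has four steps.

*Step 1. We find disjoint coanalytic sets $P_+,P_-\subset\Pi$ such that, for every nonempty open $O\subset\Pi$, no Borel set separates $P_+\cap O$ from $P_-\cap O$.*

Let $\{O_k\}$ be a base of nonempty open subsets of $\Pi$. Cantor sets in $\Pi$ are closed and nowhere dense, so we can choose pairwise disjoint Cantor sets $L_k\subset O_k$ by induction. In each $L_k$ take a pair $P_+^k,P_-^k$ as in Lemma 2.1, and put $P_\pm=\bigcup_kP_\pm^k$. These sets are disjoint and coanalytic. They have the required property because every nonempty open set contains some $L_k$.

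*Step 2. We construct $C$.*

The sets $\Pi\setminus P_-$ and $\Pi\setminus P_+$ are nonempty and analytic. By Remark 2.8 there is a continuous map $f$ on $M=M_+\cup M_-$ with

$$f(M_+)=\Pi\setminus P_-,\qquad f(M_-)=\Pi\setminus P_+.\tag{3.2}$$

Let $A,B$ be given by (2.11), and $C$ by Lemma 2.7. Since $P_+\cap P_-=\emptyset$, the map $f$ is onto $\Pi$. Thus $F_\tau\ne\emptyset$ for every $\tau$. Formula (2.12) also shows that $\{(\tau,x):x\in F_\tau\}$ is closed in $\Pi\times E$.

Extend the functional $x\mapsto\sqrt2\int_0^1xw_\emptyset$ from $E_p$ to some $\ell\in E^*$. For $w\in M_\pm$ we have $\ell(\xi(\tau)+w+sg)=\pm1$. Hence $\ell$ takes only the values $\pm1$ on each $F_\tau$, and (3.2) gives

$$\ell=1\ \text{ on }F_\tau\ \text{ if }\tau\in P_+,\qquad\ell=-1\ \text{ on }F_\tau\ \text{ if }\tau\in P_-.\tag{3.3}$$

Put $c=1/\|\ell\|$, and fix a Borel method.

*Step 3. We prove* (a).

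Let $\{\varphi_k\}$ be dense in $E^*$. As $E$ is reflexive, a sequence converges weakly exactly when it is bounded and its image under each $\varphi_k$ converges. So the set of $(\tau,\omega)$ at which $\{x_n\}$ has a weak limit $x_\infty$ is measurable. The map $x_\infty$ is measurable on this set, because the $\varphi_k$ generate the Borel $\sigma$-algebra of $E$. By Fubini's theorem, the functions

$$\pi_\pm(\tau)=\mathbb P\{x_\infty\text{ exists},\ x_\infty\in F_\tau,\ \ell(x_\infty)=\pm1\}$$

are Borel. The probability in (a) is $\pi_++\pi_-$.

Suppose that this sum is positive throughout a nonempty open set $O$. By (3.3), $\pi_-=0$ on $P_+$ and $\pi_+=0$ on $P_-$. The Borel set $\{\pi_+>0\}$ therefore separates $P_+\cap O$ from $P_-\cap O$, contrary to Step 1.

*Step 4. We prove* (b).

The function $\pi(\tau)=\mathbb P\{\liminf_n\ell(x_n)>0\}$ is Borel. Let $O$ be nonempty and open. By Step 1, the set $\{\pi>1/2\}$ does not separate $P_+\cap O$ from $P_-\cap O$. So there is either a $\tau\in P_+\cap O$ with $\pi(\tau)\le1/2$, or a $\tau\in P_-\cap O$ with $\pi(\tau)>1/2$.

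In the first case, $\ell=1$ on $\overline{\operatorname{conv}}\,F_\tau$, while $\liminf_n\ell(x_n)\le0$ with probability at least $1/2$. In the second case, $\ell=-1$ on $\overline{\operatorname{conv}}\,F_\tau$, while $\liminf_n\ell(x_n)>0$ with probability greater than $1/2$. Both cases give (3.1). $\square$

*Remark 3.2.* For $E=L^p[0,1]$ with $p>2$ and $S=I$, the example satisfies the assumptions of [6, Theorem 3.1] on the space, the mappings, and solvability. Only $Q_C$ is missing. Since failure occurs on a dense set, taking $\lambda,\mu$ small does not help.

Closeness to a Hilbert space does not help either. With normalized measure on $[0,2]$, there is an absolute constant $\kappa$ such that $\|h\|_4\le\kappa\|h\|_2$ on $E_p$. For $2<p<4$, Hölder's inequality gives $\|h\|_2\le\|h\|_p\le\kappa^{2-4/p}\|h\|_2$. So Theorem 3.1 holds in uniformly convex, 2-uniformly smooth spaces whose Banach–Mazur distance to $\ell^2$ is arbitrarily close to one.

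On the other hand, "dense" cannot be replaced by "of positive measure". The Jankov–von Neumann theorem [14, Theorem 18.1] gives a Lebesgue measurable choice of solution, and this choice agrees almost everywhere with a Borel map.

If $C$ is a bounded sunny nonexpansive retract, the Browder–Göhde–Kirk fixed point theorem makes (1.2) solvable for all parameters allowed in [6]. Without the retraction we have the following description.

**Corollary 3.3.** *Let $1<p<\infty$, $p\neq2$. For $Z\subset\Pi$, the following are equivalent:*

(i) *$Z$ is analytic;*

(ii) *$Z=\Sigma$ for the constant mappings (2.11) and some nonempty bounded closed convex $C\subset L^p[0,2]$;*

(iii) *$Z=\Sigma$ for some nonempty closed convex $C\subset L^p[0,2]$ and some continuous $A,B$.*

*In particular, $\Sigma$ need not be Borel.*

*Proof.* If $Z\neq\emptyset$ is analytic, apply Lemma 2.7 to a continuous map of $M_+$ onto $Z$. If $Z=\emptyset$, take $M=\emptyset$. Thus (i) implies (ii), which implies (iii). Under (iii), the triples $(\tau,x,y)$ satisfying (1.2) form a closed subset of $\Pi\times C\times C$, since $j$ is continuous. Its projection $Z$ is analytic. $\square$

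**Corollary 3.4.** *Let $E$ be as in Theorem 3.1. There is a bounded closed convex $C\subset E$ such that (1.1) with $A\equiv a-\xi$ has a nonempty solution set $F_\xi$ for every $\xi\in\mathbb T$. Moreover, for some $c>0$, conclusions* (a) *and* (b) *hold for all jointly measurable $x_n:\mathbb T\times\Omega\to E$, with $\xi\in\mathbb T$ in place of $\tau\in\Pi$.*

*Proof.* Take $\eta=\xi$, $\lambda=\sigma=1$, and $\sigma'=0$ in Lemma 2.5. Then $(x,x)$ satisfies (2.8) exactly when $x$ solves (1.1) on $C_\Gamma$. Given a closed $M\subset\mathbb S$ and a continuous $f:M\to\mathbb T$, the choice $\Gamma=\{f(w)+w:w\in M\}$ therefore gives

$$F_\xi=\{\xi+w+sg:\ w\in M,\ f(w)=\xi,\ |s|\le2\}.$$

Use this formula instead of (2.12), and $\mathbb T$ instead of $\Pi$, in the four steps of the proof of Theorem 3.1. $\square$

We turn to spaces in which the retraction can be dispensed with. Let $E$ be separable and let $\{z_k\}$ be dense in $C$. Writing $t^-=\max\{-t,0\}$, define

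$$R(x,y)=\sum_{k\ge1}2^{-k}\min\big\{1,\ \langle U(x,y),j(z_k-x)\rangle^-+\langle V(x,y),j(z_k-y)\rangle^-\big\}.$$

Let $\{u_k\}$ be dense in the unit ball of $E$, let the $\omega_k$ be independent and uniformly distributed on $[0,1]$, and put

$$u=\sum_{k\ge1}2^{-k}\omega_ku_k,\qquad\Phi_u(x,y)=\|x-u\|^2+\|y-u\|^2.$$

Fix an enumeration of the pairs $(z_i,z_k)$, and let $(x_n,y_n)$ be the first one satisfying

$$(\Phi_u+nR)(x_n,y_n)<\inf_{C\times C}(\Phi_u+nR)+\frac1n.\tag{3.4}$$

**Theorem 3.5.** *Let $E$ be separable, uniformly convex, and 2-uniformly smooth with best smooth constant $K$. Suppose that $j_q$ is weakly sequentially continuous for some $q\ge2$. Let $C\subset E$ be any nonempty closed convex set, and let $A,B:C\to E$ be $\alpha$- and $\beta$-inverse-strongly accretive. Then (3.4) is a Borel method. For every $(\lambda,\mu)\in\Sigma$ with $\lambda<\alpha/K^2$ and $\mu<\beta/K^2$, it converges strongly to a solution of (1.2) with probability one.*

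*Proof.* The function $\Phi_u+nR$ is continuous in $(\tau,u,x,y)$. So the infimum in (3.4) may be taken over the pairs $(z_i,z_k)$, and $(x_n,y_n)$ is a well-defined Borel function of $(\tau,u)$. Fix $\tau$ as in the statement. Let $d(u)$ be the infimum of $\Phi_u$ over the solutions of (1.2), and call a solution *nearest* if it attains $d(u)$.

*Step 1. Every subsequence has a further subsequence converging strongly to a nearest solution.*

Since $R$ vanishes at solutions,

$$\Phi_u(x_n,y_n)+nR(x_n,y_n)\le d(u)+\frac1n.\tag{3.5}$$

Thus the sequence is bounded and $R(x_n,y_n)\to0$. This gives (2.13) for each $z=z_k$. It then holds for all $z\in C$, because $j$ is uniformly continuous on bounded sets.

By Lemma 2.9, the sequences $Ay_n$, $Bx_n$, and $x_n-y_n$ converge strongly. Pass to a subsequence with $(x_n,y_n)\rightharpoonup(x,y)\in C\times C$. The mappings $I-\lambda A$ and $I-\mu B$ are nonexpansive by (2.3), so Lemma 2.3 identifies the first two limits as $Ay$ and $Bx$. The third limit is $x-y$. Hence $U(x_n,y_n)\to U(x,y)$ and $V(x_n,y_n)\to V(x,y)$ in norm.

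Since $q\ge2$ and the sequences are bounded, (2.13) remains true with $j_q$ in place of $j$. The weak sequential continuity of $j_q$ lets us pass to the limit, and $(x,y)$ solves (1.2). By (3.5),

$$d(u)\le\Phi_u(x,y)\le\liminf_n\Phi_u(x_n,y_n)\le\limsup_n\Phi_u(x_n,y_n)\le d(u).$$

So $(x,y)$ is nearest. Both summands of $\Phi_u$ are weakly lower semicontinuous, so $\|x_n-u\|\to\|x-u\|$ and $\|y_n-u\|\to\|y-u\|$. By uniform convexity the convergence is strong.

*Step 2. The nearest solution is almost surely unique.*

We use the classical link between nearest points and differentiability of the distance function (cf. [17]). The function $\sqrt d$ is Lipschitz. By the theorems of Lebesgue and Fubini, almost surely every function $t\mapsto d(u+tu_k)$ is differentiable at $0$. Fix such a $u$.

If $(x,y)$ is nearest, then $\Phi_{u+tu_k}(x,y)\ge d(u+tu_k)$, with equality at $t=0$. Hence

$$\frac{d}{dt}\Big|_{t=0}d(u+tu_k)=2\langle u_k,j(u-x)+j(u-y)\rangle,\quad\forall k.$$

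Thus $j(u-x)+j(u-y)$ is the same for all nearest solutions. If $(x',y')$ is another one, Lemma 2.9 gives $x'-x=y'-y=:h$. Consequently

$$\langle h,j(u-x)-j(u-x')\rangle+\langle h,j(u-y)-j(u-y')\rangle=0.$$

The strict monotonicity of $j$ forces $h=0$. Together with Step 1, this proves that the whole sequence converges. $\square$

**Corollary 3.6.** *Let $2\le p<\infty$, and let $\nu$ be a $\sigma$-finite measure such that $E=L^p(\nu)$ is nonzero and separable. Let $K$ be the best smooth constant of $E$. The following are equivalent.*

(i) *For every nonempty closed convex $C$ and all $\alpha$- and $\beta$-inverse-strongly accretive $A,B$, some Borel method converges strongly to a solution, almost surely, for each $\tau\in\Sigma$ with $\lambda<\alpha/K^2$ and $\mu<\beta/K^2$.*

(ii) *For every nonempty bounded closed convex $C$ and all constant $A,B$, there are a nonempty open $O\subset\Pi$ and a Borel method that converges weakly to a solution with positive probability for each $\tau\in\Sigma\cap O$.*

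(iii) *Either $p=2$ or $\nu$ is purely atomic.*

*Proof.* Constant mappings are inverse-strongly accretive, so (i) implies (ii). If $p>2$ and $\nu$ is not purely atomic, then $E$ contains $L^p[0,1]$ isometrically, and Theorem 3.1(a) contradicts (ii).

Finally, assume (iii). The space $E$ is uniformly convex and 2-uniformly smooth. If $p=2$, then $j$ is the identity. If $\nu$ is purely atomic, then $E$ is isometric to $\ell^p$ or some $\ell^p_n$. There $j_p$ acts coordinatewise and preserves boundedness, so it is weakly sequentially continuous. In both cases Theorem 3.5 gives (i). $\square$

*Remark 3.7.* The subproblems in (3.4) are in general nonconvex, and we make no claim about the efficiency of this method. Its role is to show that the obstruction in Theorem 3.1 is absent from $\ell^p$, $p\geq2$. The convergence theorem of [6] applies equally to $\ell^p$ and $L^p[0,1]$. For $p>2$, Corollary 3.6 separates these spaces once the retraction is dropped.
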